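# The Rate Region of Scheduling with Dynamic Channel Feedback: Exact for Homogeneous Channels, Undecidable in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scheduling and Dynamic Feedback (SDF) algorithm probes the user with the longest queue, collects reports from the users with better channels, and serves the Max-Weight user. Each feedback message costs a fraction $\beta$ of the slot. We ask exactly which arrival rates SDF stabilizes, for Poisson arrivals and finite-state channels that are independent across users and slots. For homogeneous channels we give an explicit necessary and sufficient condition, and show that no other choice of the probed user does better. For heterogeneous channels, where users may have different sets of possible rates, we prove that stability is undecidable, even for a fixed number of users and arbitrarily small $\beta$. We also give such a network with four users in which adding traffic makes an unstable system stable.

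## I. Introduction

Max-Weight scheduling comes with a simple design rule. With free channel state information (CSI), it stabilizes every arrival rate vector in the interior of a convex region, and a linear program tests membership [3]. If all $N$ users are probed at a cost of $\beta$ each, the region is scaled by $1-\beta N$. This loss can be large: with 20 users and $\beta=0.02$, probing takes 40% of the slot.

Karaca, Sarikaya, Ercetin, Alpcan and Boche [1], [2] proposed SDF to reduce the loss. SDF needs no statistics and still finds a Max-Weight user in every slot. Their analysis bounds its rate region from below by a multiple of the full-probing region.

In this work, we ask what the set of stable rates actually is. One might expect another convex region, since SDF always serves a Max-Weight user. However, the time left for data depends on which queue is longest, and the service received determines which queue is longest next. We show that this loop can carry out arbitrary computations, although the channels and arrivals are random.

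For Poisson arrivals and independent finite-state channels, our contributions are the following:

- For homogeneous channels, we determine the stable set exactly and prove that the longest queue is the best one to probe (Theorem 1).
- For heterogeneous channels, we prove that no algorithm can decide from rational problem data whether SDF is stable (Theorem 2). The number of users is a fixed, very large constant.
- With four heterogeneous users, the rate region can contain one vector and exclude a smaller one (Theorem 3).

The last two results use channels whose sets of possible rates differ between users. The model of [1] additionally gives every rate positive probability for every user, and we do not prove these two results under that condition.

Section II reviews related work. Sections III and IV give the model and the algorithm. Sections V and VI treat homogeneous and non-homogeneous channels. Section VII gives numerical values, and Section VIII concludes.

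## II. Related Works

**Limited feedback:** The closest works are [1] and its journal version [2], which state that a $1+\epsilon$ multiple of the full-probing region is supported. Gopalan, Caramanis and Shakkottai [4] study a scheduler that observes one subset of the channels. They show that a queue-based choice of the subset is optimal in certain cases, including symmetric channels. Theorem 1 has a similar form, but here the cost of observation is random and correlated with the served rate.

**Undecidable stability:** Gamarnik [5] proved undecidability for constrained random walks and for generalized priority policies. Gamarnik and Katz [6] proved it for multiclass priority networks with deterministic arrivals and services, allowing finite buffers and zero service times. In these queueing results the policy is part of the input. Baeumer and Kresin [7] recently treated stationarity of signed Hawkes processes. Non-monotone stability regions are known for multiclass networks [8]. Our system has one server, no routing, infinite buffers, random inputs, and a fixed policy that always serves a Max-Weight user. We know of no earlier undecidability result for such a system.

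**Techniques:** The recursive program in the Appendix follows Hooper's idea [9], and its piecewise affine encoding follows [10]. The score systems of Section VI are a form of fictitious play; Turing completeness of a different game dynamic is shown in [11]. We also use fluid limits [12] and state space collapse for Max-Weight [13].

## III. System Model

A base station serves $N$ users in slotted time. The rate $R_j(t)\ge0$ of user $j$ takes finitely many values. Rates are independent across users and i.i.d. over slots. Channels are *homogeneous* if all users have the same rate distribution.

The arrivals $A_j(t)$ are independent Poisson variables with means $\lambda_j>0$. They are independent of the channels and of the decisions in slot $t$. With $D_j(t)$ the service offered to user $j$,
$$Q_j(t+1)=[Q_j(t)+A_j(t)-D_j(t)]^+,\qquad Q(0)=0.$$
We write $|\cdot|$ for the Euclidean norm and $e_j$ for the unit vectors.

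**Definition 1.** The network is *stable* if $\limsup_{t}\frac1t\sum_{\tau<t}\mathbf E|Q(\tau)|<\infty$. The *rate region* of a policy is the closure of the set of $\lambda$ for which it is stable.

### A. Channel Probing Model

In each slot the base station uses the past to choose a user $i$, called the *pivot*. It probes $i$ and broadcasts $R_i$. Then the
$$K_i=\#\{j:R_j>R_i\}$$
users with higher rates report. As in [1], each message costs $\beta$. If user $j$ is served,
$$D_j=\bigl(1-\beta(2+K_i)\bigr)R_j,$$
and the other users receive nothing. We assume $\beta(N+1)<1$. A *pivot policy* is any policy of this form, even one that knows all the rates when it selects $j$.

For $q\ge0$, define
$$h(q)=\mathbf E\max_j q_jR_j,\qquad h_i(q)=\mathbf E\Bigl[\bigl(1-\beta(2+K_i)\bigr)\max_j q_jR_j\Bigr].$$

## IV. Scheduling and Dynamic Feedback (SDF) Algorithm

> **SDF Algorithm** [1]
>
> *(1) Probing decision:* take a user with the longest queue as the pivot.
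>
> *(2) Scheduling decision:* among the pivot and the reporting users, serve one that maximizes $Q_jR_j$.

Ties are broken by user index.

**Intuition:** A silent user has neither a longer queue nor a higher rate than the pivot. Hence the served user maximizes $Q_jR_j$ over all users, and
$$\mathbf E[Q\cdot D\mid Q]=h_i(Q),\tag{1}$$
where $i$ is the pivot.

## V. Rate Region of SDF with Homogeneous Channels

**Theorem 1.** Let the channels be homogeneous and let $H=\max_i h_i$. Then SDF is stable if and only if
$$\lambda\cdot q<H(q)\quad\text{for all } q\ge0,\ q\ne0.\tag{2}$$
If (2) fails, no pivot policy is stable.

*Proof.* We first show that $q_i\ge q_j$ implies $h_i(q)\ge h_j(q)$. Rate vectors with $r_i=r_j$ contribute equally to both sides. Pair each $r$ having $r_i>r_j$ with the equally likely vector $r'$ obtained by exchanging these two entries. The pair contributes
$$\beta\Pr[R=r]\,\bigl(K_j(r)-K_i(r)\bigr)\bigl(\max_m q_mr_m-\max_m q_mr'_m\bigr)$$
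to $h_i(q)-h_j(q)$. Both differences are nonnegative, the second because $q_ir_i\ge\max(q_ir_j,q_jr_i)$.

By (1), SDF therefore has $\mathbf E[Q\cdot D\mid Q]=H(Q)$. Under (2), the drift of $|Q|^2$ is at most
$$C+2(\lambda\cdot Q-H(Q))\le C-c|Q|$$
for some $c>0$. Summing over time gives stability.

Now suppose that $\lambda\cdot q\ge H(q)$ for some nonzero $q\ge0$, and take any pivot policy. The increments $q\cdot(A-D)$ have nonnegative conditional means. Let $Z(t)$ be the martingale obtained by centering and summing them. Then $q\cdot Q(t)\ge Z(t)^+$.

The arrivals give $\mathbf EZ(t)^2\ge ct$, and Burkholder's inequality gives $\mathbf EZ(t)^4\le Ct^2$. By Hölder's inequality, $\mathbf EZ(t)^+=\frac12\mathbf E|Z(t)|\ge c'\sqrt t$. Hence the policy is unstable. ∎

Since $H$ is convex and piecewise linear, a linear program decides (2). Also, $\sum_iK_i\le N(N-1)/2$ gives
$$H\ge\Bigl(1-\beta\,\frac{N+3}2\Bigr)h.$$
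This confirms the conclusion of [1] that SDF improves on full probing for homogeneous channels when $N>3$.

## VI. Rate Region of SDF with Non-homogeneous Channels

Fix a two-counter machine $U$ for which halting from the counter values $(k,0)$, $k\ge1$, is undecidable [14].

**Theorem 2.** There are a constant $N_0$ and an algorithm with the following property. Given $k$ and a rational $\beta_0>0$, it outputs a network as in Section III with $N_0$ users, rational data and $0<\beta<\beta_0$, such that:

1. if $U$ halts on $k$, then SDF is stable;
2. otherwise, with positive probability, $\liminf_t Q_j(t)/t>0$ for every user $j$.

In particular, stability of SDF is undecidable when users may have different sets of possible rates.

**Theorem 3.** There are a four-user network as in Section III and arrival rate vectors $\lambda\le\lambda'$ such that SDF is stable at $\lambda'$ and unstable on a neighborhood of $\lambda$.

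The proofs have two parts. We encode $U$ in a system of linear scores. We then construct independent channels under which the queue lengths follow these scores.

### A. Score Systems

**Definition 2.** A *score system* consists of:

- rational linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, with coefficients in $[-1,1]$;
- an integer $n_1$ with $1\le n_1<n$;
- labels $c(i)\in\{1,\dots,d\}$ for $i\le n_1$.

The indices $i\le n_1$ are *live*, and the others are *stop* indices. Index $i$ is *$\xi$-maximal* at $x$ if $\ell_i(x)\ge\max_a\ell_a(x)-\xi$. A *$\xi$-path* is a sequence of steps $x\to x+e_{c(i)}$, each with $i$ live and $\xi$-maximal at $x$. The tolerance $\xi$ may depend on $x$.

The system is *mortal* if, for each constant $\xi$, the $\xi$-paths from $0$ have bounded length.

It is *escaping* if, for each $C$ and with $\xi(x)=C\|x\|_1^{3/5}$, there are points $x^0\ge0$ of arbitrarily large norm such that no stop index is $\xi$-maximal anywhere on any $\xi$-path from $x^0$.

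**Lemma 4.** From $k$ one can compute a score system that is mortal if $U$ halts on $k$ and escaping otherwise. Its size $n$ does not depend on $k$.

*Proof.* See the Appendix. ∎

### B. Construction of the Channels

Fix a score system. Put
$$\eta=\frac1{50n},\qquad \gamma_i=\Bigl(2-\frac1n\Bigr)\Bigl(n_1+\frac12-i\Bigr).$$
Then $|\gamma_i|\le2n$, with $\gamma_i\ge\frac12$ for live $i$ and $\gamma_i\le-\frac12$ for stop $i$. Our target drift matrix is
$$M_{ai}=\begin{cases}\gamma_i+\eta^2\ell_a(e_{c(i)}),& i\text{ live},\\ \gamma_i+\eta\,\mathbf 1\{a\text{ is a stop index}\},& i\text{ stop}.\end{cases}\tag{3}$$
A live pivot will make all queues grow and update the scores. A stop pivot will drain the queues.

We choose a small rational $\varepsilon$, and then a small rational $\beta$. Each smallness requirement below can be met effectively from the rational data.

**Users.** There are $n$ pairs $(u_a,v_a)$. Independently, $v_a$ is *high* with probability $\varepsilon^a$ and $u_a$ is high with probability $\varepsilon^{a+1}$. Otherwise a user is *low*. Let $\mathcal E_a$ be the event that $a$ is the largest index of a pair with a high member, and let $\mathcal E_0$ be the event that all users are low. Put
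$$y_a=\frac1{2\Pr[\mathcal E_a]}=\tfrac12\varepsilon^{-a}(1+O(\varepsilon)).$$
The rates are given in Table I.

| User | Rate when high | Rate when low |
|---|---|---|
| $u_a$, $a<n$ | $y_a$ | $a\varepsilon^2/n$ |
| $u_n$ | $y_n$ | $\varepsilon$ |
| $v_a$ | $2y_a$ | $L_a$ |

*Table I: Channel rates.*

The variables $L_a$ are independent and take values in $\{m\varepsilon^2/n:1\le m\le n\}$. Their laws are specified by $p_{ia}=\Pr[L_a>i\varepsilon^2/n]$, so $p_{na}=0$. The uniform law has $p_{ia}=1-i/n$. Any values within less than $1/(2n)$ of these, for $i<n$, also define laws.

**Nominal users.** On $\mathcal E_a$ with $a\ge1$, the high members of pair $a$ are called *nominal*. On $\mathcal E_0$, user $u_n$ is nominal. For small $\varepsilon$,
$$R_j\le3\varepsilon R_{j'}\quad\text{whenever } j' \text{ is nominal and } j \text{ is not}.\tag{4}$$

Define the workload and the imbalance of pair $a$ by
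$$V_a=2Q_{u_a}+Q_{v_a},\qquad \Delta_a=Q_{u_a}-2Q_{v_a}.$$
Before overhead, serving a nominal user reduces $V_a$ by
$$W_a=2y_a\mathbf 1_{\mathcal E_a}+2\varepsilon\,\mathbf 1\{a=n\}\mathbf 1_{\mathcal E_0},$$
whichever nominal user is served.

Let $\lambda^0>0$ be the mean service vector when there is no overhead and a uniformly chosen nominal user is served. Then $2\lambda^0_{u_a}+\lambda^0_{v_a}=\mathbf EW_a$. Below, $C_n$ denotes constants that depend only on $n$.

**Lemma 5.** One can choose rational $p_{ia}$ and $\lambda>0$, with $|\lambda-\lambda^0|\le C_n\beta$, so that the following holds. Suppose that the pivot is $u_i$, and that every queue exceeds both $3\varepsilon\max_jQ_j$ and the largest rate. Then:

1. the one-slot drift of $V_a$ is exactly $\beta M_{ai}$;
2. if $\Delta_a\ne0$, the drift of $\Delta_a$ has the opposite sign to $\Delta_a$.

*Proof.* By (4) a nominal user is served, and no service is wasted. The drift of $V_a$ is therefore
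$$2\lambda_{u_a}+\lambda_{v_a}-(1-2\beta)\mathbf EW_a+\beta F_{ai},\qquad F_{ai}=\mathbf E[W_aK_{u_i}].$$

The variable $W_a$ depends only on which users are high. Conditioning on this pattern shows that $F_{ai}$ is an affine function of $(p_{i1},\dots,p_{in})$. Given $\mathcal E_a$, with probability $1-O(\varepsilon)$ the only high user is $v_a$. Hence, as $\varepsilon\to0$, the coefficients of $F_{ai}$ converge to those of
$$1+(n-i)+\sum_{b\ne a}p_{ib}.\tag{5}$$
The three terms count the reports of $v_a$, of $u_{i+1},\dots,u_n$, and of the low users $v_b$. The absence of the term $b=a$ is what lets independent channels produce an interaction between $i$ and $a$.

For each $i<n$, consider the $n$ linear equations
$$F_{ai}-F_{an}=M_{ai}-M_{an},\qquad a=1,\dots,n,$$
in $p_{i1},\dots,p_{in}$. Their limiting matrix is the all-ones matrix minus the identity. Its inverse has $\infty$-norm at most 3.

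By (5), the uniform law solves the limiting equations when the right side is replaced by $\gamma_i-\gamma_n=(2-1/n)(n-i)$. The true right side differs from this by at most $2\eta$, and $6\eta<1/(2n)$. So for small $\varepsilon$ the exact equations have a unique solution, which is rational and defines probability laws.

Set
$$\lambda_{u_a}=\lambda^0_{u_a},\qquad \lambda_{v_a}=\lambda^0_{v_a}+\beta\,(M_{an}-F_{an}-2\mathbf EW_a).$$
This gives part 1.

For part 2, let $\pi_a>0$ be the probability that both members of pair $a$ are nominal. On this event SDF serves $u_a$ if $\Delta_a>0$ and $v_a$ if $\Delta_a<0$, whereas $\lambda^0$ splits the event evenly. Hence the drift of $\Delta_a$ is $-\frac52y_a\pi_a\operatorname{sign}(\Delta_a)+O(\beta)$. Take $\beta$ small. ∎

### C. Instability

**Lemma 6.** If the score system is escaping, then with positive probability all queues grow linearly.

*Proof.* Take $x^0$ as in Definition 2, with $w_0=\|x^0\|_1$ large. The constants below do not depend on $x^0$.

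The first slot can bring any nonnegative integer vector of arrivals. So, with positive probability, it leads to a state with
$$V_a=\beta\bigl(w_0+\eta^2\ell_a(x^0)\bigr)+O(1),\qquad \Delta_a=O(1).$$
Restart time at that state, and put $w=w_0+t$.

Let $Z(t)$ be the martingale formed from the centered increments $A-D$. Apply Doob's $L^2$ inequality on each range $2^mw_0\le w<2^{m+1}w_0$. It shows that $|Z(t)|\le w^{3/5}$ for all $t$, with probability $1-O(w_0^{-1/5})$. We work on this event.

We prove by induction that in every slot the hypotheses of Lemma 5 hold with $i$ live. Suppose this is true before time $t$, with pivots $u_{i_0},\dots,u_{i_{t-1}}$. Put $x(t)=x^0+\sum_{\tau<t}e_{c(i_\tau)}$, so that $\|x(t)\|_1=w$. By Lemma 5,
$$V_a(t)=\beta\Bigl(w_0+\sum_{\tau<t}\gamma_{i_\tau}+\eta^2\ell_a(x(t))\Bigr)+O(w^{3/5}).\tag{6}$$
Also $\Delta_a(t)=O(w^{3/5})$, because its drift is bounded and has pointed toward zero since its last change of sign, or since time 0.

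By (6), $w/4\le V_a/\beta\le(2n+1)w$. Moreover,
$$Q_{u_a}=\frac{2V_a+\Delta_a}5,\qquad Q_{v_a}=\frac{V_a-2\Delta_a}5.$$
For small $\varepsilon$ and large $w_0$, the queue-size conditions of Lemma 5 follow, and $Q_{u_a}>Q_{v_a}$. Thus the pivot is some $u_i$, and $V_i\ge\max_aV_a-O(w^{3/5})$.

By (6), $i$ is $Cw^{3/5}$-maximal at $x(t)$, for a constant $C$ independent of $x^0$ and $t$. The same holds for the earlier pivots, so $x(0),\dots,x(t)$ is a path with this tolerance. Choosing $x^0$ for this $C$, we conclude that $i$ is live. This completes the induction, and the bounds on $V_a$ and $\Delta_a$ give linear growth. ∎

### D. Stability

Let $\lambda'$ be obtained from $\lambda$ by adding $4\eta^2\beta$ to $\lambda_{v_a}$ for every stop index $a$. This adds $4\eta^2$ to the stop rows of $M$.

**Lemma 7.** If the score system is mortal, SDF is stable at $\lambda$. For every score system, SDF is stable at $\lambda'$.

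*Proof.* We show that the fluid model drains, and then return to the random system.

*Step 1: Fluid equations.* Scale time and queues by $|Q(0)|\to\infty$. The scaled processes are tight, and their limits $q(t)$ are uniformly Lipschitz. Let $\theta_{irj}(t)\ge0$ be the limiting rate of slots with pivot $i$, rate vector $r$ and served user $j$. These rates sum to 1. For almost every $t$,
$$\dot q=\lambda-\sum_{i,r,j}\theta_{irj}\bigl(1-\beta(2+K_i(r))\bigr)r_je_j+I,$$
where:

- $I\ge0$, and $I_j=0$ if $q_j>0$;
- $\theta_{irj}=0$ unless $q_i=\max_m q_m$ and $q_jr_j=\max_mq_mr_m$;
- $\sum_j\theta_{irj}=\Pr[R=r]\sum_{r',j}\theta_{ir'j}$.

The last identity follows from the martingale law of large numbers, since the pivot is chosen before the rates are seen. These equations are invariant under time shifts and under joint scaling of time and space. We consider any solution with $|q(0)|\le1$.

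*Step 2: Collapse to a cone.* Put $\mu=\sum\theta_{irj}r_je_j$. Then $\mu\cdot q=h(q)$, and $\mu\cdot\bar q\le h(\bar q)$ for all $\bar q\ge0$. Since $\mathbf ER_j\le2$ for all $j$,
$$\dot q=\nu+\zeta,\qquad \nu=\lambda^0-\mu+I,\qquad |\zeta|\le C_n\beta.$$

On $q\ge0$, the function $h(q)-\lambda^0\cdot q$ is nonnegative and is a maximum of finitely many linear forms. Let $\mathcal K$ be the polyhedral cone where it vanishes. Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Hence
$$h(q)-\lambda^0\cdot q\ge\omega\operatorname{dist}(q,\mathcal K)\qquad(q\ge0)$$
for a computable $\omega>0$ that does not depend on $\beta$.

If $\bar q$ is the projection of $q$ on $\mathcal K$, then
$$(q-\bar q)\cdot\nu\le\lambda^0\cdot q-h(q)\le-\omega|q-\bar q|.$$
Take $C_n\beta\le\omega/2$. The distance to $\mathcal K$ then decreases at rate at least $\omega/2$ while it is positive. So $q(t)\in\mathcal K$ for all $t\ge2/\omega$.

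At such times, $\nu(t)$ has nonnegative inner product with every point of $\mathcal K$ and is orthogonal to $q(t)$. Thus $t'\mapsto\nu(t)\cdot q(t')$ is minimized at $t'=t$, which gives $\nu\cdot\dot q=0$. Consequently $|\dot q|\le|\zeta|\le C_n\beta$.

*Step 3: Workload equations.* In $\mathcal K$, every nominal user has maximum weight in every channel state. In particular $q_{u_a}=2q_{v_a}=2V_a/5$, where $V$ now denotes fluid workload. While $q\ne0$, the pivots are therefore users $u_i$ with $V_i$ maximal. Let $\theta_i$ be the rate at which $u_i$ is the pivot.

Put $\kappa=6\varepsilon$, and call pair $a$ *short* if $V_a\le\kappa\max_bV_b$. By (4), a pair can lose its nominal service only when it is short. The workload served in its place is at most $\kappa$ times the workload service lost. The term $I$ also affects only short pairs, and we count it as lost service.

Move the time origin to $2/\omega$ and measure time in units of $1/\beta$. The calculation in Lemma 5 gives
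$$\dot V=M\theta+l-g,\qquad l,g\ge0,\qquad \sum_a g_a\le\kappa\sum_a l_a,\tag{7}$$
where $l_a=0$ unless $a$ is short. Summing (7) over $a$ and using Step 2 gives $(1-\kappa)\sum_al_a\le C_n$. This constant does not depend on $\varepsilon$. So we may assume that $\varepsilon$ was chosen to give
$$\sum_ag_a\le\eta^2,\qquad \kappa<\frac1{8n+8}.$$

Let $V^{\rm stop}$ and $V^{\rm live}$ be the largest workloads of the two kinds, and let $G=V^{\rm stop}-V^{\rm live}$. At almost every time, a maximum has the same derivative as each coordinate attaining it. Let $t_1>0$ bound $\max_aV_a(0)$ uniformly over the solutions considered.

*Step 4: Once $G>0$, the system drains.* While $G>0$, all pivots have stop indices, so $\bar\gamma=\sum_i\theta_i\gamma_i\le-\frac12$. The largest pair is not short. Hence
$$\bar\gamma+\eta-\eta^2\le\dot V^{\rm stop}\le\bar\gamma+\eta+4\eta^2\le-\tfrac14,$$
for both $\lambda$ and $\lambda'$.

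If $V^{\rm live}>\kappa V^{\rm stop}$, then $\dot V^{\rm live}\le\bar\gamma$, and so $\dot G>0$. Thus $G$ cannot return to zero before $V=0$, and the system drains in time at most $4V^{\rm stop}$.

*Step 5: $G\le0$ cannot last long.* Suppose $G\le0$ and $V\ne0$ on $[0,t_2]$.

For $\lambda'$, the largest live pair is not short, so $\dot G\ge4\eta^2-2\eta^2-\eta^2=\eta^2$. This bounds $t_2$.

For $\lambda$, let $\theta_{\rm stop}$ be the total rate of stop pivots. It vanishes when $G<0$. At almost every time with $G=0$,
$$0=\dot G\ge\eta\,\theta_{\rm stop}-3\eta^2.$$
So $\theta_{\rm stop}\le3\eta$ almost everywhere, and every pair satisfies
$$\dot V_a\ge(1-3\eta)(\tfrac12-\eta^2)-6n\eta-\eta^2\ge\tfrac14.$$
The largest workload grows at rate at most $2n+1$. For $t\in[t_1,t_2]$ we therefore have $t/4\le V_a\le(2n+2)t$. No pair is then short, and $l=g=0$.

Define $x(t)=\int_{t_1}^t\sum_{i\text{ live}}\theta_ie_{c(i)}$. By (3) and (7),
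$$V_a(t)=V_a(t_1)+\int_{t_1}^t\bar\gamma+\eta^2\ell_a(x(t))+\eta\,\mathbf 1\{a\text{ stop}\}\int_{t_1}^t\theta_{\rm stop}.$$
Thus a live index with maximal workload is $\xi$-maximal at $x(t)$, where $\xi=(2n+2)t_1/\eta^2$.

When a coordinate of $x$ first reaches a positive integer, some live index with that label has maximal workload, by continuity. List these events in time order, ordering simultaneous ones arbitrarily. They form a $(\xi+2d)$-path from $0$ of length at least $(1-3\eta)(t_2-t_1)-d$. Mortality bounds $t_2$.

*Step 6: Return to the random system.* By Steps 2–5 and scaling, there is a $T$ such that every fluid solution reaches zero by time $T|q(0)|$, in the original time units. It stays at zero. Indeed, an excursion that passes through a level $\rho$ returns to zero within time $T\rho$ and so remains $O(\rho)$, and $\rho$ is arbitrary.

Queues are dominated by their initial values plus Poisson arrivals, so their scaled squares are uniformly integrable. For all large initial states it follows that
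$$\mathbf E\bigl|Q(\lceil T|Q(0)|\rceil+1)\bigr|^2\le\tfrac12|Q(0)|^2.$$

Put $\tau_0=0$ and $\tau_{m+1}=\tau_m+\lceil T|Q(\tau_m)|\rceil+1$. By the Markov property, $\sup_m\mathbf E|Q(\tau_m)|^2<\infty$. The expected sum of $|Q(t)|$ over $[\tau_m,\tau_{m+1})$ is at most $C(1+\mathbf E|Q(\tau_m)|^2)$, which is bounded. Since $\tau_m\ge m$, the network is stable. ∎

### E. Proofs of the Theorems

*Proof of Theorem 2.* Apply the construction to the score system of Lemma 4, with $\beta<\beta_0$ and $N_0=2n$. Lemma 7 gives part 1, and Lemma 6 gives part 2. ∎

*Proof of Theorem 3.* Take $n=2$, $d=n_1=1$, $\ell_1(x)=x/2$ and $\ell_2(x)=-x/2$. This system is escaping, and its network has four users. By Lemma 7, SDF is stable at $\lambda'$.

The proof of Lemma 6 uses only the live columns of $M$ and the signs of the imbalance drifts. A small change of $\lambda$ preserves these signs and slightly changes the two slopes, so the system remains escaping. Hence SDF is unstable near $\lambda$. ∎

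## VII. Numerical Results

By symmetry and convexity, Theorem 1 gives the sum capacity $H(1,\dots,1)$ for homogeneous channels and equal arrival rates. Table II evaluates it directly. The first row uses the five equally likely rates of [1]: 1843.2, 1228.8, 614.4, 307.2 and 76.8 kb/s. The second uses the equally likely rates 0 and 1.

| Setting | Free CSI | Full probing | SDF, exact | $1+\epsilon$ formula of [1] |
|---|---|---|---|---|
| $N=20$, $\beta=0.02$ | 1836.09 | 1101.66 | 1483.50 | 1483.56 |
| $N=4$, $\beta=0.1$ | 0.9375 | 0.5625 | 0.6750 | 0.6797 |

*Table II: Sum capacity with homogeneous channels.*

The formula of [1] treats the number of reports as independent of the maximum weight. It is close in both settings. However, it exceeds the true capacity, so it is not a valid lower bound in general.

## VIII. Conclusion

We have studied the exact set of arrival rates that SDF stabilizes. With homogeneous channels, probing the longest queue is optimal among pivot policies, and a linear program decides stability. With independent channels whose rate sets may differ, stability is undecidable, and extra traffic can restore it.

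The networks of Theorem 2 are exactly tuned, so the theorem does not rule out approximating the rate region. We leave open the smallest number of users for which it holds, and whether it holds when all users have the same set of possible rates.

## Appendix: Proof of Lemma 4

We pass from $U$ to a stack program, then to a continuous map, then to a controller that tolerates errors, and finally to scores.

### A. A Stack Program

The program has four work stacks $S_0,S_1,C_1,C_2$, a return stack, and a timer with values in $\{0,\dots,k\}$. Stacks are infinite words. The timer can be set to $k$, tested for zero, and decremented when positive.

Let $\operatorname{run}(S)\le\infty$ be the number of consecutive 1s on top of $S$. The counters of $U$ are $\operatorname{run}(C_1)$ and $\operatorname{run}(C_2)$. To *trim* is to remove a 1 from each counter stack that has one on top.

> **Procedure $P(a)$**, with $b=1-a$:
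>
> 1. Push a marker on $S_b,C_1,C_2$. Reset the state of $U$. Using the timer, push $k$ ones on $C_1$.
> 2. While $S_a$ has 1 on top: call $P(b)$; move a 1 from $S_a$ to $S_b$; perform one step of $U$, aborting if $U$ has halted.
> 3. While $S_b$ has 1 on top: move a 1 from $S_b$ to $S_a$; call $P(b)$; abort unless $S_a$ has 1 on top; trim.
> 4. Using the timer, trim $k$ times. Pop the markers from $S_b,C_1,C_2$, and return.

A call saves the calling line and the state of $U$ as one symbol on the return stack, and flips the bit $a$. A return restores them and flips $a$. An instruction that does not find the symbol it expects aborts. Each elementary step pushes or pops at most one symbol per stack. The finite control does not depend on $k$.

**Lemma 8.** If $U$ halts on $k$, the program aborts from every configuration. Otherwise $P(0)$, started with all stacks equal to $1^\infty$, runs forever.

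*Proof.* The *argument* of a call $P(a)$ is the initial value of $\operatorname{run}(S_a)$. A call with finite argument $m$ makes inner calls with arguments $0,\dots,m-1,m-1,\dots,0$.

By induction on $m$, such a call either aborts because $U$ halts, or simulates $m$ steps of $U$ and returns with the stacks restored. Here the $m+k$ trims suffice, since neither counter exceeds $m+k$. A call with infinite argument stays in line 2 and simulates $U$ until it halts. This proves the second claim.

Suppose $U$ halts, so that all calls with argument above some $m^*$ abort. Suppose also that some execution is infinite. Every call it makes then has argument at most $m^*$ and returns with the stacks restored.

Consider the activation in progress at the start, and the activations resumed from the initial contents of the return stack. Each must return, because an endless loop in line 2 or 3 would make a call with argument above $m^*$. Let $m_j$ be the value of $\operatorname{run}(S_a)$ when the $j$th of them returns. The next one resumes just after a call, with $\operatorname{run}(S_b)=m_j$ in its own notation.

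- If it resumes in line 2, it adds at least one 1 to $S_b$, and later moves all these ones to $S_a$.
- If it resumes in line 3, it finds a 1 on $S_a$ and adds $m_j$ more.

In both cases $m_{j+1}\ge m_j+1$, and if $m_j\ge1$ it makes a call with argument at least $m_j-1$. For large $j$ this is a contradiction. ∎

### B. A Continuous Map

Add a symbol $*$ that is read as 1 and is never removed, so that it stands for $1^\infty$. Assign the symbols and control states odd digits in $\{1,\dots,B-2\}$, for a fixed base $B\ge5$. In the rest of the Appendix, distances use the maximum norm.

**Lemma 9.** One can compute $f:\mathbb R^7\to[0,1]^7$ and $\alpha:\mathbb R^7\to\mathbb R$, given by max–min expressions in rational affine functions, with the following properties. The number of terms does not depend on $k$.

1. If $U$ halts on $k$, no infinite orbit of $f$ stays in $\{\alpha\ge0\}$.
2. Otherwise there are $z_0\in[0,1]^7$ and $\delta>0$ such that $\alpha\ge\delta$ along every finite sequence $z_0,z_1,\dots$ with $\|z_{j+1}-f(z_j)\|\le\delta(2B)^{-j}$.

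*Proof.* We use one coordinate for each stack, one for the control state and one for the timer.

- A stack $w_1w_2\dots$ is encoded by $\sum_j w_jB^{-j}$. Top symbol $w$ corresponds to the interval $I_w=[w/B,(w+1)/B]$. Push and pop are $y\mapsto(y+w)/B$ and $y\mapsto By-w$.
- A control state $w$ is encoded by the midpoint of $I_w$.
- A timer value $m$ is encoded by $(m+\frac12)/(k+1)$. Zero and nonzero values correspond to the intervals $[\frac14,\frac34]/(k+1)$ and $[\frac54,k+\frac34]/(k+1)$.

Each non-aborting combination of control state, top symbols and timer test defines a box $\Pi$. These boxes are compact and disjoint. On $\Pi$, one program step is an affine map $f_\Pi$ into $[0,1]^7$.

Let $\alpha_\Pi$ be the smallest slack in the inequalities defining $\Pi$, and put $\alpha=\max_\Pi\alpha_\Pi$. Define $f$ coordinatewise as
$$\max_\Pi\bigl(f_\Pi+C\min(\alpha_\Pi,0)\bigr),$$
clipped to $[0,1]$. For a computable large $C$, we have $f=f_\Pi$ on each $\Pi$.

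For part 1, decode a point of a box as follows. Read each stack digit by digit, and complete it with ones if a remainder lies outside all the symbol intervals. Read the control state from its interval, and read a timer coordinate $y$ as $\lfloor(k+1)y\rfloor$. An orbit that stays in the boxes decodes to an infinite execution, contrary to Lemma 8.

For part 2, start $P(0)$ with each stack equal to $*$. Represent a stack $w_1\dots w_m$ ending in $*$ by $\sum_{j\le m} w_jB^{-j}+\chi B^{-m}$, initially with $\chi=\frac12$. Exact steps preserve $\chi$, and after $j$ steps $m\le j+1$.

The perturbations therefore change $\chi$ by at most $2\delta B^2$ in total. The timer error is at most $2\delta$, and the control error is at most $\delta$. Take $\delta=1/(12B^2(k+1))$. Then $\chi\in[\frac14,\frac34]$, so each stack coordinate is at least $B^{-2}$ inside its interval. By induction, every $z_j$ lies at least $\delta$ inside the correct box. ∎

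### C. A Controller That Tolerates Errors

The vector $x\in\mathbb R_+^{24}$ consists of three blocks $X^b=(s^b,Y^b)\in\mathbb R\times\mathbb R^7$, with $b\in\mathbb Z_3$. We call $s^b$ the *scale* of the block. Put $\Gamma=16B^3$. For $X=(s,Y)$ with $s>0$, define
$$z(X)=Y/s-\mathbf 1,\qquad \Phi(X)=\Gamma s\,\bigl(1,\mathbf 1+f(z(X))\bigr),\qquad \Psi(X)=s\,\alpha(z(X)).$$
Both $\Phi$ and $\Psi$ are max–min expressions in linear forms of $X$. They are therefore Lipschitz and extend to $s=0$. Every coordinate of $\Phi(X)$ lies in $[\Gamma s,2\Gamma s]$.

> **Controller**
>
> 1. If $\min_bs^b>\frac12\max_bs^b$, stop.
> 2. Select a block $b$ of largest scale. If a coordinate of $X^b$ is below the corresponding coordinate of $\Phi(X^{b-1})$, add 1 to the first such coordinate, the scale being first. This is a *fill*.
> 3. Otherwise, stop if $\Psi(X^b)<0$, and add 1 to $s^{b+1}$ if not. The latter is a *handover from $b$*.

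An output is *$\xi$-admissible* if it can arise when comparisons between numbers within $\xi$ may go either way, and any block with scale within $\xi$ of the largest may be selected. A *$\xi$-run* is a sequence of $\xi$-admissible increments.

**Lemma 10.** Let $\xi\ge1$. Suppose a $\xi$-run makes a handover from $b$ at a state where $X^b=X$ has scale $s\ge10\xi$ and all coordinates of $X^{b+1}$ are at most $3s$. Until the next handover from $b+1$:

1. block $b-1$ is unchanged, has scale at most $2s/\Gamma$, and cannot be selected;
2. $\|X^b-X\|\le3\xi$ and $X^{b+1}\le\Phi(X)+C\xi$ coordinatewise;
3. whenever step 3 can be reached with block $b+1$, we have $\|X^{b+1}-\Phi(X)\|\le C\xi$.

Here $C$ depends only on $\Phi$.

*Proof.* The handover requires $X\ge\Phi(X^{b-1})-\xi$. Hence $s^{b-1}\le2s/\Gamma<s-\xi$. Block $b-1$ can change only by being selected or by a handover from $b+1$. This gives part 1.

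Block $b$ then changes only by fills. Each leaves the filled coordinate at most $\xi+1$ above its target, and hence at most $3\xi$ above its value in $X$.

A fill of block $b+1$ leaves the filled coordinate at most $C\xi$ above that of $\Phi(X)$, by the Lipschitz property. A handover from $b$ leaves $s^{b+1}\le s+5\xi\le3s$. Since $3s\le\Gamma s$, part 2 follows.

Reaching step 3 with block $b+1$ requires $X^{b+1}\ge\Phi(X^b)-\xi$. This gives the matching lower bound in part 3. ∎

When $\xi/s$ is small, part 3 implies
$$s^{b+1}=\Gamma s+O(\xi),\qquad z(X^{b+1})=f(z(X))+O(\xi/s).\tag{8}$$

**Lemma 11.** If $U$ halts on $k$, then for each constant $\xi$ the $\xi$-runs from $0$ have bounded length. Otherwise, for $\xi(x)=\|x\|_1^{2/3}$, there are arbitrarily large $x^0\ge0$ such that stopping is never admissible on a $\xi$-run from $x^0$.

*Proof.* Suppose $U$ halts, and let $\xi\ge1$. By König's lemma it suffices to exclude an infinite run.

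A coordinate of $Y^b$ is filled only when $s^b\ge\Gamma s^{b-1}-\xi$ and that coordinate is at most $2\Gamma s^{b-1}+\xi$. Thus all coordinates of $X^b$ are always at most $2s^b+4\xi$. On an infinite run, the largest scale $\bar s$ must therefore tend to infinity.

Handovers occur at arbitrarily late times. Otherwise, take a time after the last one with $\bar s>4\xi$. By step 1, some block $a$ has $s^a\le\bar s/2+\xi<\bar s-\xi$. It is never selected again, so it stays fixed. The fill rule then bounds block $a+1$, and in turn block $a+2$, which is a contradiction.

At each late handover from $b$, the coordinates of $X^{b+1}$ are at most $2(s^b+\xi)+4\xi\le3s^b$. Lemma 10 applies and bounds all coordinates until a handover from $b+1$. So that handover must occur.

Iterate this, and let $z_j$ be the value of $z$ for the block making the $j$th of these handovers. By (8) and step 3,
$$\|z_{j+1}-f(z_j)\|\to0,\qquad \liminf_j\alpha(z_j)\ge0.$$
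The sequence is bounded. By continuity, any limit point has its entire orbit in $\{\alpha\ge0\}$. This contradicts Lemma 9.

Now suppose $U$ does not halt. Take $z_0$ and $\delta$ from Lemma 9. Let $x^0$ have $X^0=s_0(1,\mathbf 1+z_0)$ and $X^1=X^2=0$, with $s_0$ large. The only admissible output at $x^0$ is a handover from block 0.

Let phase 0 begin with this handover. For $j\ge1$, let phase $j$ begin with the first handover from block $j \bmod 3$ after the start of phase $j-1$. Let $s_j$ and $z_j$ describe the block handing over. We maintain three properties at the start of phase $j$:

- $s_j\ge(2B)^{3j}s_0$;
- all coordinates of $x$ are at most $3s_j$;
- $z_0,\dots,z_j$ satisfy the error bounds in part 2 of Lemma 9.

While all coordinates are at most $3\Gamma s_j$, the tolerance is at most $\xi_j=(72\Gamma s_j)^{2/3}$. Lemma 10 keeps them at most $2\Gamma s_j+C\xi_j\le3\Gamma s_j$. So it applies throughout the phase.

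Put $b=j\bmod 3$. Stopping in step 1 is not admissible, because $s^{b-1}\le2s_j/\Gamma<s_j/2-\xi_j$. Stopping in step 3 with block $b$ is not admissible, because $\Psi(X^b)\ge\delta s_j-O(\xi_j)>\xi_j$.

If step 3 can be reached with block $b+1$, then (8) gives
$$\|z(X^{b+1})-f(z_j)\|=O(s_j^{-1/3})\le\delta(2B)^{-j}$$
for large $s_0$, uniformly in $j$. By Lemma 9, $\Psi(X^{b+1})\ge\delta s^{b+1}>\xi_j$. So stopping is again not admissible. At the handover from $b+1$, (8) and Lemma 10 renew all three properties. ∎

### D. From the Controller to Scores

Every quantity that the controller compares is a max–min expression in a list of rational linear forms $\varphi_1,\dots,\varphi_p$. We allow repetitions, so that $p$ does not depend on $k$.

A permutation $\sigma$ assigns ranks to this list. Evaluate all maxima, minima and comparisons by rank, and label $\sigma$ with the resulting output of the controller. Give it the score
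$$\ell_\sigma=\sum_m\sigma(m)\varphi_m.$$

Suppose $\sigma$ is $\xi$-maximal at $x$. Exchanging two ranks shows that $\varphi_m(x)\ge\varphi_{m'}(x)-\xi$ whenever $\sigma(m)>\sigma(m')$. Therefore the numbers
$$\tilde\varphi_m=\max\{\varphi_{m'}(x):\sigma(m')\le\sigma(m)\}$$
are weakly ordered according to $\sigma$ and lie in $[\varphi_m(x),\varphi_m(x)+\xi]$. Substituting them raises each max–min expression by between $0$ and $\xi$. Hence the label of $\sigma$ is $\xi$-admissible at $x$.

Call $\sigma$ live if its label is an increment, and a stop index otherwise. Both kinds occur: scales $(1,1,1)$ force a stop, and scales $(2,0,1)$ force a fill. Divide all scores by a common rational constant $C'$ so that their coefficients lie in $[-1,1]$.

We obtain a score system with $n=p!$ and $d=24$, in which every $\xi$-maximal index has a $C'\xi$-admissible label. Since $C'C\|x\|_1^{3/5}\le\|x\|_1^{2/3}$ for large $x$, Lemma 11 shows that the system is mortal if $U$ halts on $k$ and escaping otherwise. ∎
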